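# Randomization and Local Steps Accelerate Lipschitz Quasi-Strongly Monotone Variational Inequalities with Non-Unique Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Loizou [1] showed that ProxSkip accelerates communication for federated variational inequality problems (VIPs) with a unique solution, and remarked that uniqueness can be relaxed. We study what relaxing it costs. We consider unconstrained problems whose operator is $L$-Lipschitz and $\mu$-quasi-strongly monotone with respect to the nearest point of a possibly nonconvex solution set. With $\kappa=L/\mu$, the best earlier guarantee we know for this class is $O(\kappa^2\ln\frac1\epsilon)$ operator evaluations.

We prove that, in high dimension, the optimal number of exact evaluations is $\Theta(\kappa^2\ln\frac1\epsilon)$ for deterministic algorithms and $\Theta(\kappa^{4/3}\ln\frac1\epsilon)$ for randomized ones. In the federated setting with exact local operators, local steps reduce communication further, to $O(\kappa^{6/5}\ln\frac1\epsilon)$ rounds of one vector per client, under arbitrary heterogeneity. The exponent $6/5$ is optimal: in high dimension $d$, two Lipschitz clients making subexponentially many local evaluations need $\Omega(d\kappa^{6/5})$ bits to reach a fixed accuracy. Our method attains this up to a factor $\ln\kappa$.

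## 1. Introduction

Variational inequalities describe equilibria in minimax optimization and multi-player learning. We consider the unconstrained problem that underlies their federated version: find $x^*\in\mathbb R^d$ such that

$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\mathbb R^d,\qquad\text{equivalently } F(x^*)=0. \tag{1}$$

Suppose that $F$ is Lipschitz and quasi-strongly monotone around a unique solution. Gradient descent-ascent (GDA) then takes $O(\kappa^2\ln\frac1\epsilon)$ steps, and extragradient [7, 8] takes $O(\kappa\ln\frac1\epsilon)$. Under similar conditions on each client, the ProxSkip method [3] also needs $O(\kappa\ln\frac1\epsilon)$ communication rounds [1, 2]. This matches the lower bound of [9] for span methods, so here local steps do not improve on distributed extragradient.

Models with symmetries or redundant parameters, however, have many solutions, and these need not form a convex set. The standard way to allow this is to impose quasi-strong monotonicity relative to the *nearest* solution [4, 5]. Local versions of this condition appear in nonconvex estimation [6]. The analysis of GDA survives the change. We ask whether acceleration survives, and whether local steps help.

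**Main Contributions.** All results concern Lipschitz operators that are quasi-strongly monotone relative to the nearest solution (Assumption 1). The lower bounds hold for large $\kappa$ and high dimension, without span restrictions.

- **Deterministic acceleration is impossible.** Every deterministic algorithm needs $\Omega(\kappa^2\ln\frac1\epsilon)$ evaluations, so GDA is optimal among them (Theorem 3).
- **Randomization accelerates, with optimal exponent $4/3$.** A variant of extragradient with an exponentially distributed step needs $O(\kappa^{4/3}\ln\frac1\epsilon)$ exact evaluations. We prove a matching lower bound (Theorems 1 and 3).
- **Local steps accelerate further, with optimal exponent $6/5$.** With exact local operators, skipping communication gives $O(\kappa^{6/5}\ln\frac1\epsilon)$ rounds at no extra order of computation (Theorem 4). At fixed accuracy, a bit lower bound matches this up to a logarithm for two Lipschitz clients with subexponentially many evaluations (Theorem 6).

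## 2. Preliminaries

Let $X^*$ be the solution set of (1), and let $D(x)=\operatorname{dist}(x,X^*)$.

**Assumption 1 (Main Settings).** *The set $X^*$ is nonempty and $F$ is $L$-Lipschitz. There is $\mu\in(0,L]$ such that, for every $x$ and every point $x^*\in X^*$ nearest to $x$,*

$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2. \tag{2}$$

We write $\kappa=L/\mu$ and seek $\hat x$ with $\mathbb E D(\hat x)^2\le\epsilon D(x_0)^2$, where $\epsilon\le1/2$. Since $\|F(x)\|\le LD(x)$, the GDA step $x-\mu L^{-2}F(x)$ contracts $D^2$ by the factor $1-\kappa^{-2}$.

Our first algorithm also allows noise.

**Assumption 2 (Stochastic Oracle).** *Each call at $x$ returns a fresh estimate $g(x)$ with $\mathbb Eg(x)=F(x)$ and $\mathbb E\|g(x)-F(x)\|^2\le\sigma^2$.*

## 3. Algorithm: ExpEG

**Algorithm 1** ExpEG

**Input:** initial point $x_0$, step size $\gamma$, number of iterations $T$.

For $t=0,\dots,T-1$:

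1. Evaluate $h_t=g(x_t)$, and draw an independent exponential variable $\xi_t$ with mean $\gamma$.
2. Set $y_t=x_t-\xi_th_t$.
3. Set $x_{t+1}=y_t-\gamma\,(g(y_t)-h_t)$.

**Output:** $x_T$.

Replacing $\xi_t$ by $\gamma$ gives extragradient. Its usual analysis fails under Assumption 1, because $x_t$ and $y_t$ can have different nearest solutions. With an exponential step, the expected change of $D^2$ from $x_t$ to $y_t$ is determined exactly by its derivative at $y_t$. We therefore need (2) only at $y_t$.

### 3.1. Convergence Analysis

**Theorem 1 (Convergence of ExpEG).** *Let Assumptions 1 and 2 hold, and let $0<\gamma\le\kappa^{-1/3}/(4L)$. Then*

$$\mathbb ED(x_T)^2\le\Big(1-\frac{\gamma\mu}2\Big)^TD(x_0)^2+\frac{10\gamma\sigma^2}{\mu}.$$

**Corollary 2.** *Under the same assumptions, a suitable $\gamma$ gives $\mathbb ED(x_T)^2\le\epsilon D(x_0)^2$ after*

$$O\Big(\max\Big\{\kappa^{4/3},\frac{\sigma^2}{\mu^2\epsilon D(x_0)^2}\Big\}\ln\frac1\epsilon\Big)$$

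*evaluations. With exact evaluations this is $O(\kappa^{4/3}\ln\frac1\epsilon)$.*

Both proofs are in Appendix B.

### 3.2. Lower Bounds

An algorithm here knows $L$ and $\mu$, starts at $x_0=0$, evaluates $F$ exactly at arbitrary adaptively chosen points, and outputs any point $\hat x$.

**Theorem 3 (Optimal Number of Evaluations).** *There are absolute constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $\epsilon\le10^{-5}$, in a dimension $d=O(\kappa^2\ln\frac1\epsilon)$.*

1. *For every deterministic algorithm making at most $c\kappa^2\ln\frac1\epsilon$ evaluations, some $F$ satisfying Assumption 1 gives $D(\hat x)^2\ge10\epsilon D(x_0)^2>0$.*
2. *For every randomized algorithm making at most $c\kappa^{4/3}\ln\frac1\epsilon$ evaluations, some such $F$ gives the same inequality with probability at least $3/4$.*

The proof is in Appendix C. Its solution sets are $C^1$ manifolds.

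**Convex solution sets.** Nonconvexity is essential for Theorem 3. Suppose $X^*$ is convex, and let $x^+=x-F(x^+)/(2L)$. Convexity of $D^2$ and (2) give $D(x)^2\ge(1+1/\kappa)D(x^+)^2$. Fixed-point iteration from $x$ finds $x^+$ within $2^{-k}D(x)$ in $k$ evaluations. Taking $k=\lceil\log_2 8\kappa\rceil$ contracts $D$ by $1-1/(8\kappa)$. Hence $O(\kappa\ln(2\kappa)\ln\frac1\epsilon)$ evaluations suffice in this case.

## 4. Connection with Federated Learning

Now let $F=\frac1n\sum_{i=1}^nf_i$, where $n\ge2$ and client $i$ evaluates $f_i$ exactly. In one round, each client sends one vector and the server broadcasts the average. The clients share a random seed.

The analysis in [1] imposes quasi-strong monotonicity on the stacked operator $(f_1(x_1),\dots,f_n(x_n))$ under a consensus constraint. Its nearest-solution version reads

$$\sum_i\langle f_i(x_i)-f_i(s^*),x_i-s^*\rangle\ge\mu\sum_i\|x_i-s^*\|^2,$$

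where $s^*\in X^*$ is any solution nearest to the mean of the $x_i$.

This condition forces uniqueness. Given distinct solutions $s,s'$, place one client at $s'$ and the others at $s$. The same $s^*$ serves for all $n$ choices of that client. The $n$ left sides sum to zero, because $F$ vanishes at $s,s',s^*$, while the right sides are positive.

We therefore impose Assumption 1 on the average $F$ only.

### 4.1. Algorithm: ExpEG-Skip

**Algorithm 2** ExpEG-Skip

**Input:** $x_0$, step size $\gamma$, probability $p\in(0,1]$, number of epochs $T$.

For $t=0,\dots,T-1$:

1. Each client sets $x^i=z=x_t$ and $h^i=f_i(x_t)$. **Communicate** $v=\frac1n\sum_ih^i$.
2. Repeat the following local step until $\theta=1$:
   - Draw a shared exponential $\xi$ with mean $\gamma$, and an independent shared coin $\theta$ with $\mathbb P(\theta=1)=p$.
   - Set $y^i\leftarrow x^i-\xi h^i$ and $z\leftarrow z-\xi v$.
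   - Set $x^i\leftarrow y^i-\gamma(f_i(z)-h^i)$, and then $h^i\leftarrow f_i(z)$.
3. **Communicate** $y=\frac1n\sum_iy^i$.
4. **Communicate** $x_{t+1}=\frac1n\sum_i\big[x^i-\frac\gamma p(f_i(y)-h^i)\big]$.

**Output:** $x_T$.

During local steps, clients evaluate their operators at the common prediction $z$ and not at their own iterates. The averaged iterates thus depend only on $F$, and heterogeneity plays no role. As in ProxSkip, a coin decides when to communicate. The correction of weight $1/p$ then removes the bias of the prediction.

### 4.2. Convergence Analysis

**Theorem 4 (Convergence of ExpEG-Skip).** *Let $F$ satisfy Assumption 1, let $p\in(0,1]$, and set $\gamma=\frac1{5L}\min\{\kappa^{-1/3},p\kappa^{-1/5}\}$. Then*

$$\mathbb ED(x_T)^2\le\Big(1-\frac1{10}\min\Big\{\frac{\kappa^{-4/3}}p,\ \kappa^{-6/5}\Big\}\Big)^TD(x_0)^2.$$

*Each epoch uses three rounds and, in expectation, $2+1/p$ evaluations per client.*

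**Corollary 5.** *With $p=\kappa^{-2/15}$, Algorithm 2 reaches $\mathbb ED(x_T)^2\le\epsilon D(x_0)^2$ with*

- *communication complexity $O(\kappa^{6/5}\ln\frac1\epsilon)$, and*
- *$O(\kappa^{4/3}\ln\frac1\epsilon)$ expected evaluations per client.*

*Suppose also that each $f_i$ is $L$-Lipschitz, and that $D(x_0)\le\bar D$ and $\|f_i(x_0)\|\le L\bar D$ for a known $\bar D$. Then the same complexities give $\mathbb ED(x_T)^2\le\epsilon\bar D^2$ with $O(d\ln(\kappa/\epsilon))$ expected bits per message.*

**Theorem 6 (Optimal Communication).** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge C\kappa^{6/5}$. Consider any randomized two-client protocol that exchanges at most $c\,d\kappa^{6/5}$ bits and makes at most $\exp(c\kappa^{6/5})$ local evaluations.*

*Then there are $L$-Lipschitz operators $f_1,f_2$ with $\|f_i(0)\|\le L$, whose average satisfies Assumption 1 with $D(0)\le1$, such that the output has $D(\hat x)\ge1/20$ with probability at least $3/4$.*

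The proofs are in Appendices D and E. On this class, Corollary 5 reaches any fixed accuracy with $O(d\kappa^{6/5}\ln\kappa)$ expected bits. Markov's inequality converts its expected costs into fixed budgets of the same order. The two bounds therefore match up to $\ln\kappa$.

**Comparison with Existing Literature.** Table 1 summarizes the guarantees. Applied to $f_1=f_2=F$, Theorem 3 shows that two clients making $O(1)$ evaluations per round need $\Omega(\kappa^{4/3}\ln\frac1\epsilon)$ rounds, whatever the message size. Local steps thus give a polynomial gain over all such methods.

| Algorithm | Solution set | # Communication | # Evaluations per client |
|---|---|---|---|
| ProxSkip-VIP-FL [1, 2] | one point, with conditions on each client | $\kappa$ | $\kappa^2$ |
| Distributed extragradient [8] | one point | $\kappa$ | $\kappa$ |
| Distributed GDA [4] | arbitrary | $\kappa^2$ | $\kappa^2$ |
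| Distributed ExpEG (Corollary 2) | arbitrary | $\kappa^{4/3}$ | $\kappa^{4/3}$ |
| ExpEG-Skip (Corollary 5) | arbitrary | $\kappa^{6/5}$ | $\kappa^{4/3}$ |

*Table 1: Lipschitz quasi-strongly monotone problems with exact operators. Constants and the factor $\ln\frac1\epsilon$ are omitted.*

The closest lower bound we know is that of Guille-Escuret et al. [10]. They show that gradient descent is optimal under (2) together with $\|F(x)\|\le LD(x)$. Their class does not require an $L$-Lipschitz operator, which is the property that extragradient exploits. Recent results on distributed VIPs concern convex-concave problems [16], affine operators [17], and noise models [18]. Randomization is also known to be necessary for dimension-free rates in nonsmooth nonconvex minimization [15].

Several of our ingredients have precedents. The exponential-step identity was used for minimization by Zhang and Cutkosky [11]. Random evaluation points are standard for differential equations [13] and sampling [14]. As we recall, they have also been proposed for extragradient under the name RAMPAGE. Our lower bounds embed Bakhvalov's bump argument for quadrature [12] into a VIP.

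We do not treat regularizers or determine the optimal communication of deterministic protocols with local steps. Our hard operators are general vector fields, and we do not claim that they come from a minimax objective.

## 5. The Hard Example

We close with an informal account of the three exponents. Write $x=(t,y)$ and $\nu\approx1/\kappa$. Outside a thin tube, $-F$ resembles the dynamics $\dot t=1$, $\dot y=o(t)-\nu y$. The solution set is the bounded trajectory of these dynamics, hidden inside the tube. Finding it requires integrating the Lipschitz function $o$ over a window of length $1/\nu$.

Divide this window into $N=1/(\nu\Delta)$ slots of length $\Delta$. Each slot can hide a bump of area about $\Delta^2$.

- Against a deterministic method, unseen bumps can be aligned. Then $N\Delta^2\approx1$, so $N\approx\kappa^2$.
- Against a randomized method, they add in squares. Then $N\Delta^4\approx1$, so $N\approx\kappa^{4/3}$.
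- With two clients, one can bend the trajectory by $\Delta^2$ in a direction that the other must know to see its own bump. That bump has area $\Delta^3$. Then $N\Delta^6\approx1$, so $N\approx\kappa^{6/5}$.

# Supplementary Material

## Appendix A. Useful Lemmas

**Lemma 7 (Exponential Step).** *Let Assumption 1 hold, and fix $x,h$. Let $\xi$ be exponential with mean $\gamma$, and set $y=x-\xi h$. Let $g$ be square integrable with $\mathbb E[g\mid\xi]=F(y)$. Then $x^+=y-\gamma(g-h)$ satisfies*

$$\mathbb ED(x^+)^2\le D(x)^2-2\gamma\mu\,\mathbb ED(y)^2+\gamma^2\mathbb E\|g-h\|^2.$$

**Proof.** The function $\varphi(s)=D(x-sh)^2$ is locally Lipschitz, and its derivative grows at most linearly. Integration by parts gives $\mathbb E\varphi(\xi)=\varphi(0)+\gamma\mathbb E\varphi'(\xi)$.

Let $y^*$ be a measurably chosen solution nearest to $y$. The function $s\mapsto\|x-sh-y^*\|^2$ touches $\varphi$ from above at $\xi$. So $\varphi'(\xi)=-2\langle h,y-y^*\rangle$ whenever the derivative exists, which is almost surely. Hence

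$$\mathbb ED(y)^2+2\gamma\mathbb E\langle h,y-y^*\rangle=D(x)^2.$$

Also,

$$D(x^+)^2\le\|x^+-y^*\|^2=D(y)^2-2\gamma\langle g-h,y-y^*\rangle+\gamma^2\|g-h\|^2.$$

Take expectations and apply (2) at $y$. ∎

The lower bounds use a $C^1$ curve $c$ in a Euclidean space with $\|c\|\le1$ and $\|c'\|\le1/4$. Its graph is $\Gamma=\{(t,c(t)):t\in\mathbb R\}$. For $x=(t,y)$, let $x^*=(t',c(t'))$ be any nearest point of $\Gamma$, and put

$$\delta=\|x-x^*\|,\qquad r=y-c(t'),\qquad\bar r=y-c(t).$$

The *margin* of a vector $V$ at $x$ is $\langle V,x-x^*\rangle$.

**Lemma 8 (Margins).** *We have $t'-t=\langle c'(t'),r\rangle$. Moreover:*

1. *The margin of $-(1,c'(t))$ equals $\langle c'(t')-c'(t),r\rangle$.*
2. *The margin of $(0,\bar r)$ is at least $\frac{15}{17}\delta^2$.*
3. *The margin of $(0,y)$ is at least $\delta^2/4-1/2$. It is at least $\delta^2/4$ if $\|y\|\ge3$.*

**Proof.** The identity is the optimality condition for $t'$, and it gives part 1. It also implies $|t-t'|\le\|r\|/4$. Therefore $\delta^2\le\frac{17}{16}\|r\|^2$ and $\|\bar r-r\|\le\|r\|/16$, which give part 2.

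For part 3, note that $\langle y,r\rangle\ge\|r\|^2-\|r\|$. This is always at least $(\|r\|^2-1)/2$, and it is at least $\|r\|^2/2$ when $\|r\|\ge2$. ∎

Fix $\rho=1/40$, $\beta=\rho/3$, and $\nu\in(0,1/4]$. Call a pair $(c,U)$ *admissible* if:

- On $\{\|y\|\le4\}$, the field $U$ is bounded and Lipschitz, with absolute constants.
- The vector $(0,\nu y)+U(x)$ has margin at least $\nu\delta^2/2$ whenever $\|y\|\le4$ and $\delta\ge\rho$.

Let $\chi$ equal $1$ on $[0,\rho]$ and $0$ on $[2\rho,\infty)$. Let $\psi$ equal $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Both are linear in between. Define

$$W(x)=\psi(\|y\|)\big[(1-\chi(\delta))U(x)-\chi(\delta)(0,\nu c(t))\big].$$

Now take $J$ admissible pairs, called *levels*, with associated $\Gamma_l$ and $W_l$. Put $\beta_l=\beta^{l-1}$, and write a point of the product space as $\mathbf x=(\beta_lx_l)_{l\le J}$, with $x_l=(t_l,y_l)$. Let $\delta_l=\operatorname{dist}(x_l,\Gamma_l)$. Define the gates $g_1=1$ and $g_l=\min_{i<l}\chi(\delta_i)$, and set

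$$F(\mathbf x)=\Big(\beta_l\big[(0,\nu y_l)+g_lW_l(x_l)\big]\Big)_{l\le J}. \tag{3}$$

**Lemma 9 (Assembly).** *The operator (3) satisfies Assumption 1 with $\mu=\nu/8$, an absolute Lipschitz constant, and $X^*=\prod_l\beta_l\Gamma_l$.*

**Proof.** Each $W_l$ is globally bounded and Lipschitz, with absolute constants. For two points $\mathbf x,\tilde{\mathbf x}$,

$$\beta_l|g_l-\tilde g_l|\le\rho^{-1}\sum_{i<l}\beta^{l-i}\,\|\beta_i(x_i-\tilde x_i)\|.$$

Young's convolution inequality then gives a Lipschitz constant for $F$ independent of $J$.

The field $(0,\nu y)+W$ is a convex combination of three vectors:

- $(0,\nu y)$, used only when $\|y\|>3$;
- $(0,\nu y)+U$, used only when $\|y\|<4$ and $\delta>\rho$;
- $(0,\nu\bar r)$.

Each has margin at least $\nu\delta^2/4$ where it is used. If $g_l<1$, then $\delta_i>\rho$ for some $i<l$. By Lemma 8(3), every nearest point $\mathbf x^*$ of the product set therefore satisfies

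$$\langle F(\mathbf x),\mathbf x-\mathbf x^*\rangle\ge\nu\sum_l\beta_l^2\Big(\frac{\delta_l^2}4-\frac1{2\rho^2}\sum_{i<l}\delta_i^2\Big)\ge\frac\nu8\sum_l\beta_l^2\delta_l^2.$$

The last step uses $\beta^2/(2\rho^2(1-\beta^2))\le1/8$. The last sum is $\|\mathbf x-\mathbf x^*\|^2$. Finally, $F$ vanishes on the product set, and this inequality excludes other zeros. ∎

## Appendix B. Proof of Theorem 1 and Corollary 2

Condition on $x_t$ and write $D=D(x_t)$. We have

$$\mathbb E\|y_t-x_t\|^2\le2\gamma^2(L^2D^2+\sigma^2),\qquad D(y_t)^2\ge\tfrac12D^2-\|y_t-x_t\|^2,$$

$$\mathbb E\|g(y_t)-h_t\|^2\le3\sigma^2+2L^2\mathbb E\|y_t-x_t\|^2.$$

Applying Lemma 7 conditionally on $h_t$ gives

$$\mathbb ED(x_{t+1})^2\le(1-\gamma\mu)D^2+3\gamma^2\sigma^2+4\gamma^2(\gamma\mu+\gamma^2L^2)(L^2D^2+\sigma^2).$$

The step-size condition implies $4\gamma^3\mu L^2\le\gamma\mu/4$, $4\gamma^4L^4\le\gamma\mu/16$, and $4(\gamma\mu+\gamma^2L^2)\le2$. The right side is thus at most $(1-\gamma\mu/2)D^2+5\gamma^2\sigma^2$. Unrolling proves Theorem 1.

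For Corollary 2, take

$$\gamma=\min\Big\{\frac{\kappa^{-1/3}}{4L},\frac{\mu\epsilon D(x_0)^2}{20\sigma^2}\Big\},\qquad T=\Big\lceil\frac2{\gamma\mu}\ln\frac2\epsilon\Big\rceil.\qquad∎$$

## Appendix C. Proof of Theorem 3

We use (3) with $J=\lfloor\ln(1/\epsilon)/(2\ln120)\rfloor\ge1$. Multiplying it by $8\mu/\nu$ gives the prescribed constants $\mu,L$, provided $\nu\ge C'/\kappa$ for an absolute constant $C'$. We take $\nu=\Theta(1/\kappa)$ accordingly. We count the output as one more query.

The *depth* of a point is the largest $l$ such that $\delta_1,\dots,\delta_l<2\rho$, or zero if there is none. From (3):

- At depth less than $l-1$, the answer depends only on the levels before $l$.
- At depth exactly $l-1$, it depends only on those levels and on $U_l(x_l)$.

We have $D(0)^2\le2$, while a point of depth less than $J$ has $D\ge2\rho\beta^{J-1}=6\beta^J$. Since $\beta^{2J}\ge\epsilon$, it suffices to show that the output has depth less than $J$. All curves below stay away from zero, so $D(0)>0$.

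### C.1. Deterministic algorithms

Let $N=\lfloor1/(16\nu^2)\rfloor$. For a nonempty set $\mathcal T$ of at most $N$ real numbers and a unit vector $u\in\mathbb R^{N+1}$, define

$$o(t)=\min\{\nu,\operatorname{dist}(t,\mathcal T)/8\},\qquad\alpha(t)=\int_{-\infty}^te^{-\nu(t-\lambda)}o(\lambda)\,d\lambda,$$

$$c(t)=\alpha(t)u,\qquad U(t,y)=(-1,-o(t)u).$$

Since $\int(\nu-o)\le8N\nu^2\le1/2$, we have $1/2\le\alpha\le1$. The derivative $\alpha'=o-\nu\alpha$ is bounded by $\nu$ in absolute value and is $1/4$-Lipschitz. Moreover,

$$(0,\nu y)+U=-(1,c'(t))+\nu(0,\bar r).$$

Lemma 8 gives $|t-t'|\le\nu\|r\|$, so the margin is at least $(\frac{15}{17}-\frac14)\nu\delta^2$. The pair is admissible.

Split $JN$ queries into $J$ consecutive blocks of $N$. Suppose the levels before $l$ have been fixed. Answer block $l$ using (3) with $\chi(\delta_l)=0$ and $U_l=(-1,0)$. Afterwards, define level $l$ by taking $\mathcal T$ to be the values of $t_l$ in this block, and $u$ orthogonal to its $N$ vectors $y_l$.

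Every query of the block then has $o(t_l)=0$ and $\delta_l\ge1/2$. So all its answers are correct, whatever the later levels are. By induction, none of the $JN=\Omega(\kappa^2\ln\frac1\epsilon)$ queries has depth $J$. This proves part 1.

### C.2. Two random curves

We construct a curve for each $a\in\{1,2\}$. The case $a=2$ is used in Appendix E. For a large even integer $N$, put

$$\Delta=N^{-1/(2a+2)},\qquad\nu=\frac1{N\Delta}=\Delta^{2a+1}.$$

Thus $N=\nu^{-4/3}$ for $a=1$, and $N=\nu^{-6/5}$ for $a=2$.

Let $j(t)=\lfloor t/\Delta\rfloor\bmod N$, and call $I_j=\{t:j(t)=j\}$ *slot* $j$. Let $e_j$ be the standard basis of $\mathbb R^N$. Draw independent uniform signs $s_j$, and set

$$b(t)=\Delta^a\sin^2(\pi t/\Delta),\qquad o(t)=b(t)s_{j(t)}e_{j(t)},\qquad z^*(t)=\int_{-\infty}^te^{-\nu(t-\lambda)}o(\lambda)\,d\lambda.$$

The period of $o$ is $1/\nu$, and each bump has area $\frac12N^{-1/2}$. Summing over periods gives, for all $j$ and $t$,

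$$\tfrac14N^{-1/2}\le s_jz_j^*(t)\le\tfrac45N^{-1/2}. \tag{4}$$

Write $y=(w,z)\in\mathbb R^m\times\mathbb R^N$ and $c=(w^*,z^*)$.

- For $a=1$, omit the coordinate $w$ and put $\tilde o=o$.
- For $a=2$, draw independent uniform *keys* $u_j\in\{\pm m^{-1/2}\}^m$, and put

$$w^*(t)=b(t)u_{j(t)},\qquad\tilde o(t,w)=\big(b(t)-2\|w-w^*(t)\|\big)_+\,s_{j(t)}e_{j(t)}.$$

Let $\omega_j(t)=\min\{\Delta,(26\Delta-\operatorname{dist}(t,I_j))_+\}$. Let $Z_j(t,z)$ be $z_j$ clipped to $[-\omega_j(t),\omega_j(t)]$. At any $t$, at most $54$ of the $\omega_j$ are nonzero. Define

$$U(t,w,z)=\Big(-1,\ \ -(w^*)'(t)-\nu w^*(t)+M(w-w^*(t)),\ \ -\tilde o+MZ(t,z)\Big).$$

**Lemma 10.** *For a suitable absolute constant $M$ and all large $N$:*

1. *The pair $(c,U)$ is admissible for every choice of signs and keys.*
2. *A point chosen after adaptively exposing at most $N/2$ signs has $\delta<2\rho$ with probability at most $e^{-N/16}$.*

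**Proof.** *Part 1.* All implicit constants are absolute. Both $b$ and $b'$ vanish at slot boundaries. So $P=((w^*)',o)$ and $\tilde o$ are globally $O(1)$-Lipschitz. The same holds for $Z$. Since $c'=P-\nu(0,z^*)$, for large $N$ we have $\|P\|,\|c'\|\le5\Delta$ and $\|c\|\le1$. Only the margin condition remains.

Let $\|y\|\le4$, so that $\|r\|\le5$ and $|t-t'|\le25\Delta$. Subscripts $w$ and $j$ denote the $w$-block and the $j$th $z$-coordinate. By construction,

$$(0,\nu y)+U=-(1,c'(t))+\nu(0,\bar r)+(0,0,o-\tilde o)+M(0,\bar r_w,Z). \tag{5}$$

Let $\mathcal J=\{j:\operatorname{dist}(t,I_j)\le25\Delta\}$ and $H(s)=\min\{s^2,\Delta|s|\}$. Put

$$q^2=\|r_w\|^2+\sum_{j\in\mathcal J}r_j^2,\qquad E=\|\bar r_w\|^2+\|r_w\|^2+\sum_{j\in\mathcal J}H(r_j).$$

Since $|r_j|\le5$, we have $\Delta q^2\le5E$. The vectors $P(t)$ and $P(t')$ are supported on the coordinates counted in $q$. Lemma 8 therefore gives the sharper bound

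$$|t-t'|\le5\Delta q+5\nu. \tag{6}$$

The second term of (5) has margin at least $\frac{15}{17}\nu\delta^2$. We bound the other three.

*First term.* By Lemma 8(1) and (6), its margin has absolute value at most

$$O(|t-t'|q)+25\nu\Delta|t-t'|=O(\Delta q^2+\nu q+\nu\Delta^2)=O(E+\nu\Delta).$$

Here we used $\nu q\le\Delta q^2+\nu^2/\Delta$ and $\nu\le\Delta^3$.

*Third term.* The vector $o-\tilde o$ is supported on $j=j(t)\in\mathcal J$, and its norm $\zeta$ is at most $\min\{2\|\bar r_w\|,\Delta\}$. Considering $|r_j|\le\zeta$ and $|r_j|>\zeta$ separately gives

$$\zeta|r_j|\le\zeta^2+H(r_j)\le4E.$$

*Fourth term.* By (6), $\|\bar r_w-r_w\|^2\le25\Delta^2|t-t'|^2=O(\Delta E+\nu\Delta)$. Hence

$$\langle\bar r_w,r_w\rangle\ge\tfrac12\big(\|\bar r_w\|^2+\|r_w\|^2\big)-O(\Delta E+\nu\Delta).$$

By (4), $|z_j-r_j|\le N^{-1/2}$, so $Z_jr_j\ge-1/N$ for every $j$. If $j\in\mathcal J$ and $|r_j|\ge2N^{-1/2}$, then $\omega_j=\Delta$ and $Z_jr_j\ge H(r_j)/2$. Thus $Z_jr_j\ge H(r_j)/2-3/N$ for all $j\in\mathcal J$. Only $O(1)$ indices contribute, and $1/N=\nu\Delta$. So $(0,\bar r_w,Z)$ has margin at least $E/2-O(\Delta E+\nu\Delta)$.

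Altogether, for an absolute constant $C_1$ independent of $M$, the margin of (5) is at least

$$\tfrac{15}{17}\nu\delta^2+\big(\tfrac M2-C_1-C_1M\Delta\big)E-C_1(1+M)\nu\Delta.$$

Take $M=4C_1$. For large $N$, the coefficient of $E$ is nonnegative and $C_1(1+M)\Delta\le\rho^2/3$. The margin is then at least $\nu\delta^2/2$ whenever $\delta\ge\rho$.

*Part 2.* At least $N/2$ signs remain independent and uniform. By Hoeffding's inequality, with probability at least $1-e^{-N/16}$, at least $N/8$ of them satisfy $s_jz_j\le0$. On this event, (4) gives $\delta^2\ge1/128>(2\rho)^2$. ∎

### C.3. Randomized algorithms

Use $J$ independent levels with $a=1$, so that $N=\Theta(\kappa^{4/3})$. Call level $l$ *lucky* if one of the first $N/2$ queries of depth at least $l-1$ has depth at least $l$.

Condition on the seed and the levels before $l$. Consider the modified run in which $\chi(\delta_l)$ is replaced by zero. It makes the same queries as the true run, up to and including the first query of depth at least $l$.

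In the modified run, a query of depth less than $l-1$ exposes no sign of level $l$. Any other query exposes at most one. By Lemma 10(2), level $l$ is lucky with probability at most $\frac N2e^{-N/16}\le1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $J/2$ levels are lucky.

If the output has depth $J$, each level $l$ that is not lucky accounts for $N/2$ queries of depth exactly $l-1$. So an algorithm making at most $JN/4$ queries fails to reach depth $J$ with probability at least $3/4$. Averaging over the signs gives a fixed instance with the same property. This proves part 2. ∎

## Appendix D. Proof of Theorem 4 and Corollary 5

Consider one epoch starting at $x$. Put $D=D(x)$ and $\tau=\gamma/p$. Then $\|v\|\le LD$ and $L\gamma\le L\tau\le1/5$.

Index the local steps by $k=0,\dots,K$, where $K$ is the first index with $\theta_k=1$. Let $S_k=\sum_{j<k}\xi_j$. The total $S=S_{K+1}$ is exponential with mean $\tau$.

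Let $\bar x_k,\bar y_k,\bar h_k$ be the client averages, with the final correction included in $\bar x_{K+1}$. With $z_k=x-S_kv$, we have $\bar h_k=F(z_k)$ and

$$\bar y_k=\bar x_k-\xi_k\bar h_k,\qquad\bar x_{k+1}=\bar y_k-\gamma(g_k-\bar h_k),\qquad g_k=\bar h_{k+1}+\frac{\theta_k}p\big(F(\bar y_k)-\bar h_{k+1}\big).$$

Given the past and $\xi_k$, the mean of $g_k$ is $F(\bar y_k)$. So Lemma 7 applies at every step. Independence of the coins gives $\mathbb E\sum_{k\le K}D(\bar y_k)^2=p^{-1}\mathbb ED(\bar y_K)^2$. Summing Lemma 7 over the steps and using Fatou's lemma,

$$\mathbb ED(\bar x_{K+1})^2\le D^2-2\mu\tau\,\mathbb ED(\bar y_K)^2+2\gamma^2\,\mathbb E\sum_{k\le K}\|\bar h_{k+1}-\bar h_k\|^2+2\tau^2L^2\,\mathbb E\|\bar y_K-z_{K+1}\|^2. \tag{7}$$

Since $\|\bar h_{k+1}-\bar h_k\|\le L^2D\xi_k$, the third term is at most $4L^4\gamma^3\tau D^2$.

Unrolling the local steps gives

$$\bar y_K=x-\sum_{k\le K}\xi_k\bar h_k-\gamma(\bar h_K-\bar h_0). \tag{8}$$

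We have $\bar h_0=v$, $\|\bar h_k-v\|\le L^2DS_k$, and $\sum_{k\le K}\xi_kS_k\le S^2/2$. Therefore

$$\|\bar y_K-z_{K+1}\|\le L^2D\,(S^2/2+\tau S).$$

Because $\mathbb E(S^2/2+\tau S)^2=14\tau^4$, the last term of (7) is at most $28L^6\tau^6D^2$.

The same estimate gives $\mathbb E\|\bar y_K-x\|\le(L\tau+2L^2\tau^2)D\le0.28D$. By Jensen's inequality, $\mathbb ED(\bar y_K)^2\ge D^2/2$. Hence

$$\mathbb ED(\bar x_{K+1})^2\le\big(1-\mu\tau+4L^4\gamma^3\tau+28L^6\tau^6\big)D^2\le(1-\mu\tau/2)D^2,$$

where we used $L^4\gamma^3\le\mu/125$ and $L^6\tau^5\le\mu/3125$. This proves Theorem 4. The first part of Corollary 5 follows because $\frac65+\frac2{15}=\frac43$.

**Finite precision.** Translate so that $x_0=0$. Round every transmitted vector to the grid $(\eta/\sqrt d)\mathbb Z^d$, dividing operator values by $L$ first. Each rounding error is at most $\eta$. With a variable-length integer code, a vector of norm $A$ takes $O(d\ln(2+A/\eta))$ bits.

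Couple a rounded epoch with an exact epoch that has the same start and randomness. Below, $\Pi$ denotes a polynomial in $LS$ with absolute coefficients. Its first two moments are $O(1)$.

The errors in $v$, in each $z_k$, and in each local value $f_i(z_k)$ are at most $2L\eta$, $2LS\eta$, and $2L^2S\eta$, respectively. Identity (8) also holds for each client. It bounds the errors in $y$ and $x_{t+1}$ by $\eta\Pi$. By Minkowski's inequality, $A_t=(\mathbb ED(x_t)^2)^{1/2}$ satisfies

$$A_{t+1}\le(1-\mu\tau/4)A_t+O(\eta).$$

Choose $\eta$ to be a small absolute multiple of $\mu\tau\sqrt\epsilon\,\bar D$. Then $A_t\le\bar D$ for all $t$, and $A_T\le\sqrt\epsilon\,\bar D$ for some $T=O(\kappa^{6/5}\ln\frac1\epsilon)$.

The same identities give $\|x_{t+1}-x_t\|\le(D(x_t)+\eta)\Pi$. They also bound the norm of each transmitted vector by $(\bar D+\|x_t\|)\Pi$, whose expectation is therefore $O(T\bar D)$. Jensen's inequality gives $O(d\ln(\kappa/\epsilon))$ expected bits per message. ∎

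## Appendix E. Proof of Theorem 6

Use (3) with one level, built as in Appendix C.2 with $a=2$. Then $N=\Theta(\kappa^{6/5})$, and we take $m=d-N-1\ge N$. Split the operator as

$$f_2=-2\psi(\|y\|)(1-\chi(\delta))\,(0,0,\tilde o),\qquad f_1=2F-f_2.$$

Both parts have absolute Lipschitz constants and values of norm $O(1)$ at zero. After scaling as in Appendix C, with $C'$ large enough, they satisfy the conditions of the theorem. Also $D(0)\le1$.

We may assume that client 1 simulates the server. Choose the constant $c$ so that each client makes at most $Q=e^{N/32}$ queries, and the messages to client 2 are encoded by a string of at most $B=mN/8$ bits.

Consider the modified run in which $\chi(\delta)$ is replaced by zero. There, $f_1$ does not depend on the signs. Say that a query of client 2 *opens* slot $j(t)$ if $\|w-w^*(t)\|<b(t)/2$. Every other query of client 2 returns zero.

An opening requires $\langle w/\|w\|,u_{j(t)}\rangle>\sqrt3/2$. For a query independent of that key, Hoeffding's inequality bounds this probability by $e^{-3m/8}$.

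**Few slots are opened.** Fix the seed, the signs, and a possible string of incoming messages. Client 2 is now a deterministic query procedure. Put $h=N/2$, and fix query indices $i_1<\dots<i_h\le Q$.

Simulate client 2 as follows. At each listed index, expose the key of the queried slot, and abort if it was already exposed. Answer queries in exposed slots correctly, and answer all others by zero.

In this simulation, each newly exposed key is independent of the corresponding query. So all $h$ listed queries open new slots with probability at most $e^{-3mh/8}$.

If the modified run has these incoming messages and opens its first $h$ distinct slots at these indices, it coincides with the simulation through $i_h$. A union bound over strings and index lists gives

$$\mathbb P(\text{at least }N/2\text{ slots are opened})\le2^{B+1}Q^he^{-3mh/8}\le2e^{-mN/16}.$$

**No query approaches the solution set.** Now condition on the seed and all keys, and list the queries in a causal order. The modified run depends on a sign only after its slot is opened. By Lemma 10(2), the probability that a query or the output has $\delta<2\rho$ while fewer than $N/2$ slots are open is at most

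$$(2Q+1)e^{-N/16}\le3e^{-N/32}.$$

For large $N$, the two failure probabilities sum to at most $1/4$. Outside these events, every query has $\chi(\delta)=0$, so the true and modified runs agree. Their output satisfies $D(\hat x)\ge2\rho=1/20$. Averaging over the signs and keys gives a fixed instance on which this holds with probability at least $3/4$. ∎
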